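# ShapeFit on geometric graphs: a cube-root law for corrupted directions between nearby locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $t_1,\dots,t_n$ be uniform random points of the unit cube in $\mathbb R^3$, and suppose that directions are observed only between points at distance at most $r$, where $nr^3\ge C\log n$. We ask what fraction of the observations at each location can be corrupted before ShapeFit, the convex program of Hand, Lee and Voroninski, stops recovering the locations exactly. We prove that the answer is $(\log\frac1r)^{-1/3}$, up to powers of $\log\log\frac1r$. Below this level the program withstands every adversary. Above it, uniformly random outliers confined to one fixed region defeat it, although the data determine the locations up to a constant level of corruption. Both theorems follow from an $L^1$ inequality of Korn type for the trace-free gradient, whose exponent we determine.

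## 1 Introduction

Let $T^{(0)}=\{t_1,\dots,t_n\}$ be distinct points of $\mathbb R^3$, and let $G=([n],E)$ be a graph whose edges are split into a good set $E_g$ and a bad set $E_b$. Each edge carries a unit vector $v_{ij}$, with
$$v_{ij}=\frac{t_i-t_j}{|t_i-t_j|}\ \text{ on }E_g,\qquad v_{ij}\text{ arbitrary on }E_b.\tag{1}$$
The task is to find the points, up to translation and scale, without knowing the splitting. In Structure from Motion the points are cameras, and an edge joins two cameras whose images overlap. In a large scene, such cameras are typically close together.

Hand, Lee and Voroninski [8] introduced ShapeFit for this task, and a fast implementation is given in [7]. For Gaussian locations and an Erdős–Rényi graph $G(n,p)$, they proved exact recovery with up to $cnp^5/\log^3n$ bad edges per vertex. They also noted that the logarithms disappear for bounded distributions. Lerman, Shi and Zhang [11] obtained $cnp^{7/3}/\log^{9/2}n$ for the LUD program of Özyeşil and Singer [15]. Both analyses require every two vertices to have common neighbors, so they apply only to graphs of diameter at most two.

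Other guarantees concern the cleaning of directions before locations are computed. Li, Shi and Lerman [12] separate good edges from bad ones using triangles. Chen, Wang and Shi [3] repair directions from the underlying image matches, and their analysis covers random geometric graphs. Neither work determines how a convex location program behaves when the diameter is large.

That is the question we answer. The proof in [8] rests on the principle that a deformation cannot stretch edges unevenly without rotating edges by a comparable total amount. On a geometric graph this becomes an $L^1$ estimate of a gradient by its trace-free part. Ornstein's theorem [14] says that no such estimate holds with a uniform constant; see also [4, 10]. The robustness of ShapeFit depends on how fast the constant grows with the resolution $N$.

Singular integral theory gives the upper bound $\log N$. Kazaniecki and Wojciechowski [9] prove lower bounds $(\log N)^\phi$, with $\phi<1$, for certain scalar operators. Cassese [2] quantifies the blow-up of $L^p$ constants when the kernel of the operator contains a matrix of rank two. In our problem the kernel is spanned by the identity, which has rank three, and we show that the growth is $(\log N)^{1/3+o(1)}$.

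### 1.1 Problem formulation

For a configuration $T=\{x_i\}$, let
$$R(T)=\sum_{ij\in E}|P_{v_{ij}^\perp}(x_i-x_j)|,\qquad L(T)=\sum_{ij\in E}\langle x_i-x_j,v_{ij}\rangle,$$
where $P_{v^\perp}$ projects onto the plane orthogonal to $v$. ShapeFit is the program
$$\min R(T)\quad\text{subject to}\quad L(T)=1,\quad \sum_ix_i=0.\tag{2}$$
It *succeeds* if it has a unique minimizer, of the form $\{\lambda t_i+w\}$ with $\lambda>0$. It *fails* if no minimizer has this form.

In the *geometric model*, the $t_i$ are independent and uniform in $[0,1]^3$, and $ij\in E$ exactly when $|t_i-t_j|\le r$. If $nr^3\ge C\log n$, then with high probability all degrees are of order $nr^3$ and the diameter is of order $1/r$. We write $\deg_b(i)$ for the number of bad edges at $i$.

### 1.2 Main results

Define
$$K_+(N)=(\log N)^{1/3}(\log\log N)^4,\qquad K_-(N)=\Big(\frac{\log N}{\log\log N}\Big)^{1/3}.$$
Throughout, $c$, $C$ and $r_0$ are positive absolute constants.

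**Theorem 1.** *In the geometric model, let $r\le r_0$ and $nr^3\ge C\log n$. There is an event of probability at least $1-n^{-4}$ on which ShapeFit succeeds for every choice of bad edges and bad directions with*
$$\max_i\deg_b(i)\le \frac{c\,nr^3}{K_+(1/r)}.$$

The exponent $1/3$ cannot be improved.

**Theorem 2.** *Under the same assumptions, the following hold on the same event.*

1. *ShapeFit fails for some corruption with $\max_i\deg_b(i)\le Cnr^3/K_-(1/r)$.*
2. *There is a set $S\subset[0,1]^3$, depending only on $r$, with the following property. Give each edge with an endpoint in $S$ a uniformly random direction, independently with probability $\gamma\ge C/K_-(1/r)$. Then ShapeFit fails with conditional probability at least $1-Cr^2$.*

Thus the tolerated fraction tends to zero with $r$, however many cameras there are. The loss is due to the program: the observations determine the shape up to a constant fraction of corruption (Section 2.6). Our two bounds differ by a factor $(\log\log\frac1r)^{13/3}$, which we do not remove.

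The analytic result behind both theorems is the following. Write $\operatorname{dev}Y=Y-\frac13(\operatorname{tr}Y)I$.

**Theorem 3.** *Let $N\ge16$ and $\Omega=[0,N]^3$. Let $K(N)$ be the least constant such that all smooth $h:\Omega\to\mathbb R^3$ satisfy*
$$\min_{\lambda\in\mathbb R}\int_\Omega|\nabla h-\lambda I|\le K(N)\int_\Omega\big(|\operatorname{dev}\nabla h|+|\nabla\operatorname{div}h|\big).$$
*Then $cK_-(N)\le K(N)\le CK_+(N)$.*

### 1.3 Intuition

Move each $t_i$ by a small multiple of $h(t_i)$. Short edges are rotated by about $|\operatorname{dev}\nabla h|$, and the good edges charge for this rotation. The cost of a bad edge is proportional to its length, so it drops where $\operatorname{div}h<0$. If the total shrinkage is $K$ times the total rotation, then corrupting a fraction $C/K$ of the edges in the shrinking region makes the move profitable.

The ratio $K$ is built up over $m$ scales. At each scale, a shear is concentrated on half of its support, and the other half is left with a small dilation of relative size $\delta$. The total gain is $m\delta$. Each dilation also tilts the shear by $\pm\delta$. At tilt $\theta$ a dilation costs $\theta\delta$ in rotation, and resetting the tilt costs $\theta$.

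To gain $k$ at bounded cost, the tilt must stay below about $1/k$ and be reset only about $k$ times. Since it performs a random walk, we need $m\delta^2\lesssim1/k$. Together with $m\delta=k$, this gives $m\gtrsim k^3$. The proof of Theorem 1 shows that no deformation does substantially better.

### 1.4 Organization of the paper

Section 2 proves Theorem 1 and the upper bound in Theorem 3. Section 3 proves Theorem 2 and the lower bound in Theorem 3.

### 1.5 Notation

Norms and inner products are Euclidean or Frobenius. Let $e_{ab}=e_a\otimes e_b$, and let $V$ be the space of trace-free $3\times3$ matrices. A *homothety* is a map $x\mapsto\lambda x+w$ with slope $\lambda\in\mathbb R$. For a kernel $\kappa$, let $\kappa_t=t^{-3}\kappa(\cdot/t)$.

For vectors $\{h_i\}$, put $h_{ij}=h_i-h_j$, and similarly $t_{ij}=t_i-t_j$. As in [8], the *rotation* of a pair is $\eta_{ij}=|P_{t_{ij}^\perp}h_{ij}|$. We set $\eta_{ii}=0$.

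For a vector field $h$, put $(\nabla h)_{ab}=\partial_bh_a$, $\alpha=\frac13\operatorname{div}h$ and $\mu=\operatorname{dev}\nabla h$. Symmetry of second derivatives gives
$$2\,\partial_b\alpha=\sum_a\partial_a\mu_{ab}.\tag{3}$$
In particular, $\nabla^2h$ is a linear function of $\nabla\mu$.

Fix a smooth $\varphi$ supported in $[-\frac12,\frac12]^3$, with integral one and with all higher moments vanishing up to a large absolute order. Let $\psi=\varphi_{1/2}-\varphi$. For each $j$ up to that order, $\psi$ is a sum of $j$-th derivatives of smooth functions supported in the same cube.

## 2 Proof of recovery

We prove recovery under deterministic conditions and then verify them in the geometric model. The argument has four steps.

- The averages of $\mu$ over smaller and smaller cubes can change direction only by a limited total amount (Lemma 1).
- At a single scale, these changes of direction control the stretching (Lemma 2).
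- A martingale inequality sums the scales (Lemmas 3 and 4).
- Deformations of the graph can be interpolated by vector fields (Lemma 5).

That a constrained field can concentrate only along special matrices is a principle due to De Philippis and Rindler [6]. Martingale models for related endpoint inequalities appear in [1].

### 2.1 Deterministic recovery theorem

**Definition 1.** Let $N\ge16$ and $\nu\ge1$ be integers, and partition $[0,N]^3$ into unit cubes, called *cells*. The pair $(T^{(0)},G)$ is *$(N,\nu)$-local* if

1. the points are distinct and lie in $[0,N]^3$;
2. each cell contains between $\nu$ and $2\nu$ points;
3. all pairs at distance at most $20$ are edges, and all edges have length at most $40$.

**Theorem 4.** *If $(T^{(0)},G)$ is $(N,\nu)$-local and $\max_i\deg_b(i)\le c\nu/K_+(N)$, then ShapeFit succeeds.*

Degrees in a local graph are at most $C\nu$, and at least $c\nu^2N^3$ edges have length at least one. Hence
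$$L(T^{(0)})\ge c\nu^2N^3-80|E_b|.\tag{4}$$

### 2.2 Measuring changes of direction

In Sections 2.2–2.4, $m$ is a large integer, $k=m^{1/3}$ and $\ell=\lceil10\log_2m\rceil$. For $B\in V\setminus\{0\}$ define
$$F(B)=\frac{\langle B^2,B\rangle}{|B|^2},\qquad H(B)=\frac{\operatorname{cof}(B+F(B)I)}{|B|},$$
and let both vanish at $0$. They are positively homogeneous of degree one and smooth away from $0$, hence Lipschitz. Also, $F$ is odd and $H$ is even.

If $\operatorname{rank}Y\le1$ and $\operatorname{tr}Y=3a$, then $B=Y-aI$ satisfies $B^2=aB+2a^2I$. Therefore
$$F(\operatorname{dev}Y)=\tfrac13\operatorname{tr}Y,\qquad H(\operatorname{dev}Y)=0\qquad\text{if }\operatorname{rank}Y\le1.\tag{5}$$

Let $A\in V$ be a unit matrix, and put $d(A,B)=|B|-\langle A,B\rangle$. For $f\in\{F,H\}$ we have $Df(A)A=f(A)$. For unit $B$ we have $d(A,B)=\frac12|A-B|^2$. Taylor's formula and homogeneity then give
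$$|f(B)-Df(A)B|\le C\,d(A,B)\qquad(B\in V).\tag{6}$$

Let $\sigma=|H(A)|$, which is at most $4$. Let $s$ be the least number $2^i$, $i\in\mathbb Z$, with $s\ge\max(\sigma,1/m)$. Write $B=\beta A+\rho$ with $\rho\perp A$, and define the linear map
$$\Lambda_AB=\Big(DH(A)\rho,\ \ \sqrt s\,\rho,\ \ k^{-1}\mathbf 1_{\{|F(A)|\le1/k\}}DF(A)\rho\Big).$$

**Lemma 1.** *There is a nonnegative function $\Delta(A,B)=\Theta(B)-\Theta_A(B)$, with $0\le\Theta(B)\le C\ell|B|$ and $\Theta_A$ linear, such that $\Delta(A,bA)=0$ for $b\ge0$ and*
$$|\Lambda_AB|^2\le C\Delta\cdot\big(\Delta+|H(B)|+|B|/m\big).$$

*Proof.* For $f\in\{F,H\}$ and $0<\tau\le4$, put
$$y=(f(B),\tau|B|),\qquad y'=(Df(A)B,\tau\langle A,B\rangle),$$
and let $a$ be the unit vector along $(f(A),\tau)$. By (6), $|y-y'|\le C_1d$, where $d=d(A,B)$. Define $\Delta_{f,\tau}=|y|-\langle a,y'\rangle+C_1d$. Then
$$\Delta_{f,\tau}\ge|y|-\langle a,y\rangle\ge\frac{|P_{a^\perp}y|^2}{2|y|}.$$
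Let $\Delta=d+\Delta_{F,1/k}+\sum_\tau\Delta_{H,\tau}$, where $\tau$ runs over the powers of two in $[1/m,4]$. This function has the required form.

Consider one of these pairs $(f,\tau)$ with $|f(A)|\le\tau$, and put $q=\big|f(B)-|B|f(A)\big|$. The map $(y_1,y_2)\mapsto y_1-y_2f(A)/\tau$ kills $a$ and has norm at most $\sqrt2$, so $q\le\sqrt2|P_{a^\perp}y|$. Also $|y|\le q+2\tau|B|$. Thus $q^2\le4\Delta(q+2\tau|B|)$, and
$$q\le C\big(\Delta+\sqrt{\Delta\tau|B|}\big).\tag{7}$$
By (6), $Df(A)\rho=f(B)-|B|f(A)+O(d)$, so $|Df(A)\rho|$ obeys the same bound.

Apply this to $(H,s)$, and to $(F,1/k)$ when $|F(A)|\le1/k$. Since $|\rho|^2\le2d|B|$ and $k^{-3}\le s$, we get $|\Lambda_AB|^2\le C\Delta(\Delta+s|B|)$. Finally, for the pair $(H,s)$,
$$s|B|\le2\sigma|B|+2|B|/m\le2|H(B)|+2q+2|B|/m,$$
and (7) gives $2q\le C\Delta+\frac12s|B|$. The lemma follows. ∎

### 2.3 Stretching at one scale forces a change of direction

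For a unit $A\in V$, define the linear map
$$p_A(Y)=\Big(DH(A)\operatorname{dev}Y,\ \ \frac{\frac13\operatorname{tr}Y-DF(A)\operatorname{dev}Y}{k\ell}\Big).$$

**Lemma 2.** *For each unit $A\in V$ there is a matrix-valued kernel $\kappa^A$, supported in the ball of radius $Cm$, with $\|\kappa^A\|_1+\|\nabla\kappa^A\|_1\le C$, such that*
$$\psi_t*p_A(\nabla h)=\kappa^A_t*\Lambda_A\mu$$
*for all $t>0$ and all smooth $h:\mathbb R^3\to\mathbb R^3$.*

*Proof.* Call an operator *admissible* if it has the form $\sum_{|\iota|\le C}\omega_\iota*\partial^\iota$, where the $\omega_\iota$ are matrix-valued measures of mass at most $C$, supported in the ball of radius $Cm$. For linear expressions $f,g$ in $h$, write $f\prec g$ if there are $j\le C$ and an admissible $\mathcal D$ with $\nabla^jf=\mathcal Dg$ for all $h$.

This relation is transitive and closed under sums on the left. Moreover $\nabla f\prec f\prec\nabla f$. We use these rules a bounded number of times, so all constants and orders stay absolute. We also use that an inequality $|f|\le C|g|$ between linear maps implies $f=\mathcal Lg$ for a matrix $\mathcal L$ of norm at most $C$.

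Put $\Lambda=\Lambda_A\mu$. It suffices to prove $p_A(\nabla h)\prec\Lambda$. Indeed, writing $\psi$ as a sum of $j$-th derivatives then gives the lemma for $t=1$. The general case follows by applying this to $h(tx)/t$.

For $\frac12\le l\le m$, let $U_a^l$ be convolution in the variable $x_a$ with a fixed smooth, compactly supported probability density dilated by $l$. Let $U^l=U_1^lU_2^l$. The fundamental theorem of calculus and integration by parts give
$$(1-U_a^l)f\prec l\,\partial_af,\qquad U_a^l\partial_af\prec l^{-1}f\prec l^{-1}\nabla f.\tag{8}$$

Write $\mu=\beta A+\rho$ with $\rho\perp A$. Then
$$\nabla h=\Psi I+\beta\tilde A+\tilde\rho,\tag{9}$$
where
$$\Psi=\alpha-DF(A)\mu,\qquad\tilde A=A+F(A)I,\qquad\tilde\rho=\rho+(DF(A)\rho)I.$$
We must show that $DH(A)\mu\prec\Lambda$ and $\Psi\prec k\ell\Lambda$.

Let $\Gamma$ be a best rank-one approximation of $\tilde A$. Since $1\le|\tilde A|\le2$ and $|\operatorname{cof}\tilde A|=\sigma$, the singular value decomposition gives $c\le|\Gamma|\le2$ and $|\tilde A-\Gamma|\le C\sigma$. Choose orthonormal coordinates in which
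$$\Gamma=|\Gamma|\,u\otimes e_3,\qquad u=\theta'e_1+\theta e_3,\qquad\theta'=\sqrt{1-\theta^2}.$$
Put $W=\nabla h-\beta\Gamma$. For a matrix $Y$, let $[Y]=P_{u^\perp}YP_{e_3^\perp}$.

**Step 1. We show that**
$$\Psi,\ \ \sigma\beta,\ \ W,\ \ \partial_1\beta,\ \ \partial_2\beta\ \prec\ \rho.\tag{10}$$
Fix a point and let $\epsilon=|\nabla\rho|$ there. For unit vectors $a,b$, the identity $\partial_a(\nabla h)b=\partial_b(\nabla h)a$ gives
$$(\partial_a\Psi)b-(\partial_b\Psi)a+(\partial_a\beta)\tilde Ab-(\partial_b\beta)\tilde Aa=O(\epsilon).$$
Let $\xi$ be a unit vector with $\nabla\beta\in\mathbb R\xi$. Taking $a,b$ to be an orthonormal basis of $\xi^\perp$ shows that $P_{\xi^\perp}\nabla\Psi=O(\epsilon)$. Taking $a=\xi$ and $b\perp\xi$ then shows that
$$Y=(\partial_\xi\Psi)I+(\partial_\xi\beta)\tilde A$$
is within $O(\epsilon)$ of a matrix of rank at most one. Now
$$\tfrac13\operatorname{tr}Y-F(\operatorname{dev}Y)=\partial_\xi\Psi,\qquad|H(\operatorname{dev}Y)|=\sigma|\nabla\beta|.$$
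By (5) and the Lipschitz property, both are $O(\epsilon)$. Thus $\nabla\Psi$, $\sigma\nabla\beta$ and $\nabla W$ are $O(\epsilon)$. For $a=1,2$ we also have
$$(\partial_a\beta)\Gamma e_3=\partial_3We_a-\partial_aWe_3=O(\epsilon).$$
These are inequalities between linear functions of $\nabla^2h$, so (10) follows.

**Step 2. We show that**
$$DH(A)\mu\prec\Lambda,\qquad[\nabla h-\Psi I]\prec\Lambda.\tag{11}$$
A matrix $Y$ with $[Y]=0$ is tangent at $\Gamma$ to the rank-one matrices. By (5), it satisfies $DH(\operatorname{dev}\Gamma)\operatorname{dev}Y=0$. Since $|A-\operatorname{dev}\Gamma|\le C\sigma$, every matrix $Y$ satisfies
$$|DH(A)\operatorname{dev}Y|\le C\big(|[Y]|+\sigma|Y|\big).$$
By (5) and (6), $|DH(A)\operatorname{dev}\Gamma|\le C\sigma^2$. Taking $Y=W$, we obtain
$$|DH(A)\mu|\le C\big(|[\nabla h]|+\sigma|W|+\sigma^2|\beta|\big).\tag{12}$$

Let $l=s^{-1/2}$. The entries of $[\nabla h]$ are $\partial_a\langle w,h\rangle$ with $a\in\{1,2\}$ and $w\perp u$, and $\nabla\langle w,h\rangle=W^Tw$. So (8) and (10) give $U^l[\nabla h]\prec\sqrt s\,\rho$. By (12), (10) and $\sigma\le2\sqrt s$, it follows that $U^lDH(A)\mu\prec\sqrt s\,\rho$.

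For the remaining part, write $DH(A)\mu=\beta H(A)+DH(A)\rho$. The second term is a component of $\Lambda$. For the first, (8) and (10) give $(1-U^l)\sigma\beta\prec\sigma l\rho\prec\sqrt s\,\rho$. This proves the first claim in (11). Subtracting $DH(A)\rho$ also shows that $\sigma\beta\prec\Lambda$.

Since $\rho\perp A$,
$$DH(A)\rho=D\operatorname{cof}(\tilde A)\tilde\rho=D\operatorname{cof}(\Gamma)\tilde\rho+O(\sigma|\rho|).$$
Computing in the singular bases of $\Gamma$ gives $|D\operatorname{cof}(\Gamma)\tilde\rho|=|\Gamma|\,|[\tilde\rho]|$. Hence $|[\tilde\rho]|\le C|\Lambda|$. The second claim follows from $[\nabla h-\Psi I]=\beta[\tilde A-\Gamma]+[\tilde\rho]$.

**Step 3. We show that $\Psi\prec k\ell\Lambda$.** If $\sigma\ge k^{-2}$, then $\Psi\prec\rho\prec k\Lambda$. So assume $\sigma<k^{-2}$, which gives
$$|\Gamma|\theta=\operatorname{tr}\Gamma=3F(A)+O(k^{-2}).$$

Now let $l$ be the power of two in $[\sqrt k,2\sqrt k)$. Because $s\ge k^{-3}$, we have $l^{-1}\rho\prec k\Lambda$. Put $g=\theta'h_3-\theta h_1$. By (11), the four functions
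$$\zeta_0=\partial_2h_2-\Psi,\quad\zeta_1=\partial_1h_2,\quad\zeta_2=\partial_2g,\quad\zeta_3=\partial_1g+\theta\Psi$$
are $\prec\Lambda$. They satisfy
$$\partial_1\Psi=\partial_2\zeta_1-\partial_1\zeta_0,\qquad\theta\,\partial_2\Psi=\partial_2\zeta_3-\partial_1\zeta_2.\tag{13}$$
The functions $\nabla h_2$ and $\partial_2h_1$ consist of entries of $W$, so they are $\prec\rho$. By (8),
$$U_2^l\Psi=U_2^l\partial_2h_2-U_2^l\zeta_0\prec k\Lambda.\tag{14}$$

*Case 1: $|F(A)|>1/k$.* Here $|\theta|\ge c/k$. By (13), $\partial_1\Psi$ and $\partial_2\Psi$ are combinations of the $\partial_1\zeta_i$ and $\partial_2\zeta_i$ with coefficients $O(k)$. In particular $(1-U^1)\Psi\prec k\Lambda$.

The planar kernel of $U^1-U^2$ has integral zero, so it is the divergence of a smooth compactly supported field. By dilation,
$$(U^b-U^{2b})\Psi=b\sum_{a=1,2}\omega_{a,b}*\partial_a\Psi,$$
where the planar kernels $\omega_{a,b}$ have gradients of mass at most $C/b$. Substitute (13) and move the derivatives onto the kernels. This expresses $(U^b-U^{2b})\Psi$ as a convolution of the $\zeta_i$ with measures of mass $O(k)$.

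Summing over the $O(\ell)$ powers of two $b$ in $[1,l)$ gives $(U^1-U^l)\Psi\prec k\ell\Lambda$. Together with (14), this settles the case.

*Case 2: $|F(A)|\le1/k$.* Here $|\theta|\le C/k$. By (8) and (13), $(1-U_1^{l^2})\Psi\prec k\Lambda$. In view of (14), it remains to bound $Z\Psi$, where $Z=(1-U_2^l)U_1^{l^2}$. The trace of (9) gives
$$2\Psi=\partial_1h_1+\partial_3h_3-3F(A)\beta+\zeta_0-3DF(A)\rho.$$
The last two terms are $\prec k\Lambda$. For the first three, (8) and (10) give
$$\begin{aligned}
Z\partial_1h_1&\prec l\,U_1^{l^2}\partial_1\partial_2h_1\prec l^{-1}\partial_2h_1\prec l^{-1}\rho,\\
Z\partial_3h_3&\prec l\,\partial_2h_3=l(\zeta_2+\theta\,\partial_2h_1)/\theta'\prec(l\Lambda,\ l^{-1}\rho),\\
Z\,F(A)\beta&\prec(l/k)\,\partial_2\beta\prec l^{-1}\rho.
\end{aligned}$$
All of these are $\prec k\Lambda$. ∎

### 2.4 Summing over scales

We use Davis's inequality [5]: real martingale differences $f_i$ satisfy
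$$\mathbb E\max_j\Big|\sum_{i\le j}f_i\Big|\le C\,\mathbb E\Big(\sum_if_i^2\Big)^{1/2}.$$
It applies componentwise to vectors of bounded dimension. The splitting in the next proof is also due to Davis.

**Lemma 3.** *Let $(\mathcal G_i)$ be a finite filtration, and let $y_i$ be $\mathcal G_{i+1}$-measurable vectors of bounded dimension. Let $\mathcal T_i$ be linear operators such that, for every $y$, the vector $\mathcal T_iy$ is $\mathcal G_{i+1}$-measurable and*
$$\mathbb E[\mathcal T_iy\mid\mathcal G_i]=0,\qquad\mathbb E[|\mathcal T_iy|^p\mid\mathcal G_i]\le\mathbb E[|y|^p\mid\mathcal G_i]\quad(p=1,2).$$
*Then $\mathbb E\max_j|\sum_{i\le j}\mathcal T_iy_i|\le C\,\mathbb E(\sum_i|y_i|^2)^{1/2}$.*

*Proof.* Let $S_i=(\sum_{j\le i}|y_j|^2)^{1/2}$, with final value $S_\infty$. Put $y_i'=y_i\mathbf 1_{\{|y_i|>S_{i-1}\}}$ and $y_i''=y_i-y_i'$. With the convention $0/0=0$,
$$|y_i'|+|y_i''|^2/S_{i-1}\le3(S_i-S_{i-1}).$$
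Hence $\sum_i\mathbb E|\mathcal T_iy_i'|\le3\mathbb ES_\infty$. Since $S_{i-1}$ is $\mathcal G_i$-measurable, also $\sum_i\mathbb E[|\mathcal T_iy_i''|^2/S_{i-1}]\le3\mathbb ES_\infty$. By Cauchy–Schwarz, $\mathbb E(\sum_i|\mathcal T_iy_i''|^2)^{1/2}\le\sqrt3\,\mathbb ES_\infty$. Davis's inequality completes the proof. ∎

**Lemma 4.** *Let $h$ be a smooth vector field on the torus $(\mathbb R/\mathbb Z)^3$ with $\|\mu\|_1\le1$ and $\|\nabla\alpha\|_1\le2^m$. Then $\|\alpha\|_1\le Cm^{1/3}\log^4m$.*

*Proof.* We begin with a crude bound. By (3), $\|\psi_t*\alpha\|_1\le C$ for every $t$. The function $\varphi*\alpha$ has mean zero, so (3) and Poincaré's inequality give $\|\varphi*\alpha\|_1\le C$. Also $\|\alpha-\varphi_{2^{-m}}*\alpha\|_1\le C$. Hence $\|\nabla h\|_1\le Cm$.

Let $M=2^\ell\ge m^{10}$. Let $\mathcal F_j$ be generated by the grid cubes of side $M^{-j}$, which we call cubes of generation $j$. Write $\mathbb E$ for the integral over the torus and $\mathbb E_j$ for conditional expectation. Put $X_j=\mathbb E_j\nabla h$, $\alpha_j=\mathbb E_j\alpha$ and $\mu_j=\mathbb E_j\mu$.

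We make two normalizations. First, replace $h$ by $M^{-2}h(M^2x)$. Then $X_0=X_1=X_2=0$ and $\|\nabla\alpha\|_1\le M^22^m$, while the other norms above are unchanged. Second, let $\mathcal B_j$ be the set of points within $M^{-j-1/2}$ of a face of generation $j$. It has volume at most $6M^{-1/2}$. By averaging over translates of $h$, we may assume
$$\sum_{j\le m+5}\int_{\mathcal B_j}|\nabla h|\le Cm^{-3}.\tag{15}$$

Let $A_j=\mu_j/|\mu_j|$, with a fixed unit matrix in its place where $\mu_j=0$. Define
$$y_j=\Lambda_{A_j}\mu_{j+5},\qquad\mathcal S=\mathbb E\Big(\sum_{j=0}^m|y_j|^2\Big)^{1/2},\qquad H^*=\max_{i\le m+5}|H(\mu_i)|.$$

**Step 1. Bounding $\mathcal S$ by $H^*$.** The form of $\Delta$ in Lemma 1 gives
$$\mathbb E\Delta(A_j,\mu_{j+5})=\mathbb E\Theta(\mu_{j+5})-\mathbb E\Theta(\mu_j).$$
So $\Sigma=\sum_{j\le m}\Delta(A_j,\mu_{j+5})$ has mean at most $C\ell$. Lemma 1 also gives
$$\sum_j|y_j|^2\le C\Sigma\Big(\Sigma+H^*+\frac1m\sum_{i\le m+5}|\mu_i|\Big).$$
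By Cauchy–Schwarz,
$$\mathcal S\le C\ell+C\sqrt{\ell\,\mathbb EH^*}.\tag{16}$$

**Step 2. One martingale difference.** Fix $j\le m$, and let $\mathbb D=\mathbb E_{j+3}-\mathbb E_{j+2}$.

Convolution with $\varphi_{M^{-j-4}}$ changes the integrals over cubes of generations $j+2$ and $j+3$ only through mass near their faces. So (15) gives
$$\|\mathbb D(\nabla h-\varphi_{M^{-j-4}}*\nabla h)\|_1\le Cm^{-3}.$$
Poincaré's inequality on cubes of generation $j+2$ gives $\|\mathbb D(\varphi_{M^{-j-1}}*\nabla h)\|_1\le Cm/M$. Up to an $L^1$ error of $Cm^{-3}$, therefore,
$$X_{j+3}-X_{j+2}=\mathbb D\sum_t\psi_t*\nabla h,$$
where $t$ runs over the $3\ell$ powers of two in $(M^{-j-4},M^{-j-1}]$.

Let $Q$ be a cube of generation $j$, on which $A_j=A$. Put $\kappa^Q=\sum_t\kappa_t^A$. By Lemma 2, applying $p_A$ to the right side above gives $\mathbb D(\kappa^Q*\Lambda_A\mu)$ on $Q$. The kernel is supported in the ball of radius $M^{-j-1/2}$, and
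$$\|\kappa^Q\|_1\le C\ell,\qquad\|\nabla\kappa^Q\|_1\le C\ell M^{j+4}.$$

In this convolution, replace $\mu$ first by $\mathbf 1_Q\mu$ and then by $\mathbf 1_Q\mu_{j+5}$. Summed over $Q$, the first replacement costs at most $C\ell m^{-3}$ in $L^1$, by (15). The second costs at most $C\ell/M$, because $\mu-\mu_{j+5}$ has mean zero on cubes of side $M^{-j-5}$. We conclude that
$$\|p_{A_j}(X_{j+3}-X_{j+2})-\mathcal T_jy_j\|_1\le C\ell m^{-3},\tag{17}$$
where
$$\mathcal T_jy=\sum_Q\mathbf 1_Q\,\mathbb D\big(\kappa^Q*(\mathbf 1_Qy)\big).$$

**Step 3. Summation.** Define
$$\Phi(Y)=\Big(H(\operatorname{dev}Y),\ \frac{\frac13\operatorname{tr}Y-F(\operatorname{dev}Y)}{k\ell}\Big).$$
For $i\ge j$, (6) gives
$$\|\Phi(X_i)-p_{A_j}(X_i)\|_1\le C\,\mathbb E\,d(A_j,\mu_i)=C\big(\mathbb E|\mu_i|-\mathbb E|\mu_j|\big).$$
For $i=j+2$ and $i=j+3$ these bounds telescope in $j$. With (17), we get
$$\sum_{j\le m}\|\Phi(X_{j+3})-\Phi(X_{j+2})-\mathcal T_jy_j\|_1\le C.$$

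By Young's inequality on each $Q$, Lemma 3 applies to the operators $\mathcal T_j/(C\ell)$ along each residue class of $j$ modulo $5$. Since $\Phi(X_2)=0$, it yields
$$\mathbb E\max_{i\le m+3}|\Phi(X_i)|\le C+C\ell\mathcal S.\tag{18}$$
The two remaining terms in $H^*$ have bounded mean, so $\mathbb EH^*\le C+C\ell\mathcal S$. Now (16) reads $\mathcal S\le C\ell+C\ell\sqrt{\mathcal S}$, and thus $\mathcal S\le C\ell^2$.

The second component of (18) gives $\|\alpha_{m+3}-F(\mu_{m+3})\|_1\le Ck\ell^4$. Finally, $\|F(\mu_{m+3})\|_1\le1$ and $\|\alpha-\alpha_{m+3}\|_1\le CM^{-m-1}2^m\le C$. ∎

### 2.5 Proof of the upper bound in Theorem 3

Let $\mathcal E=\int_\Omega(|\mu|+|\nabla\alpha|)$. We extend $h$ by a reflection of Nitsche's type [13]. With $J_1=\operatorname{diag}(-1,1,1)$ and $J_2=\operatorname{diag}(-\frac12,1,1)$, set
$$h(x)=3J_1^{-1}h(J_1x)-2J_2^{-1}h(J_2x)\qquad(-N\le x_1<0).$$
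The gradient of each term is a conjugate of $\nabla h$, and conjugation preserves the trace and commutes with $\operatorname{dev}$. Both $h$ and $\alpha$ are continuous across $x_1=0$. Treating all six faces in turn, we obtain an extension to $[-N,2N]^3$ with $h$ and $\alpha$ Lipschitz and $\int(|\mu|+|\nabla\alpha|)\le C\mathcal E$.

Let $\Omega'=[-N/2,3N/2]^3$. Since $\psi$ is a sum of second derivatives, (3) gives $\|\psi_t*h\|_{L^1(\Omega')}\le Ct\mathcal E$ for $t\le N/4$. Summing over scales,
$$\|h-\varphi_{N/4}*h\|_{L^1(\Omega')}\le CN\mathcal E.$$
On $\Omega'$, the field $\varphi_{N/4}*h$ has trace-free gradient at most $CN^{-3}\mathcal E$ and second derivatives at most $CN^{-4}\mathcal E$. By Taylor's formula, there is a homothety $g$, of slope $\lambda$, with $\|h-g\|_{L^1(\Omega')}\le CN\mathcal E$.

Take a cutoff $\chi$ supported in $\Omega'$, equal to one on $[-2,N+2]^3$, with $|\nabla\chi|\le C/N$. The field $h'=\varphi*(\chi(h-g))$ satisfies
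$$\|\operatorname{dev}\nabla h'\|_1+\|\nabla\operatorname{div}h'\|_1\le C\mathcal E,$$
where the second term is bounded using (3). Extend $h'$ with period $4N$, rescale, and apply Lemma 4 with $m$ of order $\log N$. This gives $\|\operatorname{div}h'\|_1\le CK_+(N)\mathcal E$.

On $\Omega$ we have $\frac13\operatorname{div}h'=\varphi*\alpha-\lambda$, and $\|\alpha-\varphi*\alpha\|_{L^1(\Omega)}\le C\mathcal E$. The bound follows. ∎

### 2.6 Stretching induces rotation on local graphs

The first part of the next proof is a variant of the triangle and tetrahedron lemmas of [8].

**Lemma 5.** *Let $(T^{(0)},G)$ be $(N,\nu)$-local. For any vectors $\{h_i\}$ there are $\lambda\in\mathbb R$ and weights $\omega_i\ge0$ with*
$$|h_{ij}-\lambda t_{ij}|\le\omega_i+\omega_j\quad(ij\in E),\qquad\nu\sum_i\omega_i\le CK_+(N)\sum_{ij\in E}\eta_{ij}.$$

*Proof.* For a cell $z$, let $I_z$ index the points within distance $10$ of its center. These points form a clique. Put $\epsilon_z=\nu^{-2}\sum_{i,j\in I_z}\eta_{ij}$, so that $\sum_z\epsilon_z\le C\nu^{-2}\sum_E\eta_{ij}$.

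Choose signs so that the cells $z$, $z\pm3e_1$ and $z\pm3e_2$ lie in $\Omega$. Take *anchors* $t_{i_1},t_{i_2},t_{i_3}$, one in each. They span a triangle of bounded diameter and area at least $3/2$. By taking differences of the cross products below, we see that
$$|y|\le C\sum_{a=1}^3|(x-t_{i_a})\times y|\qquad\text{for all }x,y\in\mathbb R^3.\tag{19}$$

There is a homothety $g$ whose residuals $y_i=h_i-g(t_i)$ satisfy $y_{i_1}=0$ and $|y_{i_2}|=\eta_{i_1i_2}$. Note that $|t_{ij}\times(y_i-y_j)|=|t_{ij}|\eta_{ij}$. Apply (19) first to $(t_{i_3},y_{i_3})$, and then to $(t_i,y_i)$ for $i\in I_z$. This gives
$$|y_i|\le C\Big(\sum_a\eta_{ii_a}+\sum_{a<b}\eta_{i_ai_b}\Big).\tag{20}$$
Averaging over the anchors yields a homothety $g_z$, of slope $\lambda_z$, with
$$\sum_{i\in I_z}|h_i-g_z(t_i)|\le C\nu\epsilon_z.$$

If $z'$ touches $z$, then $I_z\cap I_{z'}$ includes all points in the anchor cells of $z$. So $|g_z-g_{z'}|\le C(\epsilon_z+\epsilon_{z'})$ at two points that are at least $2$ apart. The same bound therefore holds for $|\lambda_z-\lambda_{z'}|$, and for $|g_z-g_{z'}|$ at bounded distance from $z$.

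Take a smooth partition of unity $\{\chi_z\}$ on $\Omega$, with bounded derivatives and with $\chi_z$ supported in the cells touching $z$. Let $\bar h=\sum_z\chi_zg_z$. On $z$, the first two derivatives of $\bar h-g_z$ are at most $C\sum_{z'}\epsilon_{z'}$, summed over $z$ and the cells touching it. The upper bound in Theorem 3, applied to $\bar h$, provides $\lambda$ with
$$\sum_z|\lambda_z-\lambda|\le CK_+(N)\sum_z\epsilon_z.$$

For an edge with $t_i\in z$ and $t_j\in z'$,
$$|h_{ij}-\lambda t_{ij}|\le|h_i-g_z(t_i)|+|h_j-g_{z'}(t_j)|+|g_z(t_j)-g_{z'}(t_j)|+40|\lambda_z-\lambda|.$$
Bound the third term along a chain of touching cells. Then the lemma holds with
$$\omega_i=|h_i-g_z(t_i)|+40|\lambda_z-\lambda|+C\sum_{\operatorname{dist}(z,z'')\le50}\epsilon_{z''}\qquad(t_i\in z).\qquad∎$$

**Remark (the data tolerate a constant fraction).** Suppose that $T^{(0)}$ and another configuration $\{h_i\}$ each agree with all but $\nu/13$ observations at every vertex. Then $\eta_{ij}\ne0$ for at most $2\nu/13$ edges at each vertex. Choose anchors with no rotation between them. By (20), $h_i=g_z(t_i)$ for all but $6\nu/13$ indices of $I_z$.

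The homotheties of touching cells then agree at two points, so all $g_z$ equal one homothety $g$. Any remaining index is joined without rotation to a correctly fitted point in each anchor cell, so (19) gives $h_i=g(t_i)$. Thus the two configurations have the same shape.

### 2.7 Proof of Theorem 4

Let $\max_i\deg_b(i)\le\gamma\nu$, where $\gamma=c/K_+(N)$. Then $|E_b|\le\gamma\nu^2N^3$, and (4) gives $L(T^{(0)})\ge c'\nu^2N^3$. By homogeneity and translation invariance, it suffices to show that $R(T^{(0)}+h)>R(T^{(0)})$ for every nonconstant $h=\{h_i\}$ with $L(h)=0$.

Let $\Sigma=\sum_E\eta_{ij}$, and take $\lambda$ from Lemma 5. Then
$$|\lambda|\,L(T^{(0)})=|L(h-\lambda T^{(0)})|\le C\nu\sum_i\omega_i\le CK_+(N)\Sigma.$$
Consequently,
$$\sum_{E_b}|h_{ij}|\le\gamma\nu\sum_i\omega_i+40|\lambda||E_b|\le C\gamma K_+(N)\Sigma\le\Sigma/4$$
when $c$ is small. As in [8], the triangle inequality gives
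$$R(T^{(0)}+h)-R(T^{(0)})\ge\sum_{E_g}\eta_{ij}-\sum_{E_b}|h_{ij}|\ge\Sigma-2\sum_{E_b}|h_{ij}|\ge\Sigma/2.$$
If $\Sigma=0$, then $\lambda$ and all $\omega_i$ vanish. In that case $h$ is constant, because $G$ is connected. ∎

### 2.8 Proof of Theorem 1

Let $N=\lceil20/r\rceil$ and dilate the cube by $N$. The connection radius then lies in $[20,21]$. Each cell count is binomial with mean $n/N^3$. By Chernoff's inequality, all counts lie between $\frac23n/N^3$ and $\frac43n/N^3$, except with probability $2N^3e^{-cn/N^3}\le n^{-4}$.

On this event the configuration is $(N,\nu)$-local with $\nu=\lceil\frac23n/N^3\rceil$, which is of order $nr^3$. Theorem 4 applies. ∎

## 3 Proof of failure

We construct one deformation whose stretching exceeds its rotation by a factor of order $K_-(N)$. We then place the outliers where it shrinks edges.

### 3.1 Deterministic failure theorem

**Theorem 5.** *For every large $N$ there is a set $S$ of cells with the following property. Let $(T^{(0)},G)$ be $(N,\nu)$-local, and let $C/K_-(N)\le\gamma\le1$.*

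1. *If $\gamma\nu\ge2$, then ShapeFit fails for some corruption with $\max_i\deg_b(i)\le\gamma\nu$.*
2. *If each edge with an endpoint in a cell of $S$ independently receives a uniform direction with probability $\gamma$, then ShapeFit fails with probability at least $1-CN^{-2}$.*

### 3.2 A deformation with much stretching and little rotation

Laminates were used to disprove $L^1$ estimates in [4], and their relation to martingales is developed in [2]. The products $b_j$ below are the dyadic form of the Riesz products in [9]. To handle a kernel of rank three, we add a slowly wandering tilt.

**Lemma 6.** *Let $k\ge1$ be an integer and $m=k^3$. There is a matrix martingale $Y_0=e_{13},Y_1,\dots,Y_{2m}$ with steps $\pm B_i$, where the signs are independent and fair and each $B_i$ is determined by the earlier signs, such that*
$$\operatorname{rank}B_i\le1,\qquad|B_i|\le2^m,\qquad\mathbb E|B_i|\le2,$$
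$$\mathbb E|\operatorname{dev}Y_{2m}|\le C,\qquad\mathbb E|\operatorname{tr}Y_{2m}|\ge k-2.$$

*Proof.* Let $\varepsilon_j,\varepsilon_j'$, for $1\le j\le m$, be independent fair signs. Put $\delta=k^{-2}$ and $b_j=\prod_{i\le j}(1+\varepsilon_i)$, with $b_0=1$. Divide $\{1,\dots,m\}$ into $k$ consecutive blocks of length $k^2$. Let $\theta_j=\delta\sum_i\varepsilon_i'$, summed over the $i\le j$ in the block of $j$. Then $|\theta_j|\le1$, $\mathbb E\theta_j^2\le k^{-2}$ and $\mathbb Eb_j=1$.

In round $j$, add the following two matrices in order:
$$-\varepsilon_j'\,\delta\,b_{j-1}e_{22},\qquad\varepsilon_j\,b_{j-1}(e_1+\theta_je_3)\otimes(e_3+\theta_je_1).$$
These steps have the stated properties. The final matrix is
$$Y_{2m}=b_me_{13}+x(e_{11}+e_{33})+ye_{22}+we_{31},$$
where
$$y=-\delta\sum_j\varepsilon_j'b_{j-1},\qquad x=\sum_j\theta_j(b_j-b_{j-1}),\qquad w=\sum_j\theta_j^2(b_j-b_{j-1}).$$

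Let $\mathcal J$ be the set of last indices of the blocks. Summation by parts in each block gives
$$x-y=\sum_{j\in\mathcal J}\theta_jb_j,\qquad w=\sum_{j\in\mathcal J}\theta_j^2b_j-\sum_j(2\delta\varepsilon_j'\theta_j-\delta^2)b_{j-1}.$$
The sequences $(\theta_j)$ and $(b_j)$ are independent. Hence $\mathbb E|x-y|\le1$ and $\mathbb E|w|\le1/k+m(2\delta/k+\delta^2)\le4$. This shows that $\mathbb E|Y_{2m}-yI|\le C$.

With probability $2^{-j}$, the first negative sign among the $\varepsilon_i$ is $\varepsilon_j$. Conditionally on this event, $|y|$ has mean at least $\delta b_{j-1}=\delta2^{j-1}$. Therefore $\mathbb E|y|\ge m\delta/2=k/2$. The last claim follows from $\operatorname{tr}Y_{2m}=3y+2(x-y)$. ∎

**Lemma 7.** *Let $0<a\le\frac14$ and $N\ge N_0(a)$. There is a smooth field $h$ with $|\nabla h|\le\sqrt N$ and $|\nabla^2h|\le1$, such that $\alpha$ is supported in the cube of side $aN$ concentric with $\Omega$, and*
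$$\int_\Omega\alpha=0,\qquad\int_\Omega|\mu|\le CN^3,\qquad\int_\Omega|\alpha|\ge ca^3N^3K_-(N).$$

*Proof.* Take $k=\lfloor c_1K_-(N)\rfloor$, $m=k^3$ and $q=m^3$. For small $c_1$ we have $2^mq^{4m}\le N^{1/3}$.

Given $B=u\otimes\xi$ with $|\xi|=1$, consider on the unit cube $Q$ the field
$$x\mapsto u\,\min\big\{\operatorname{dist}(\langle\xi,x\rangle,q^{-1}\mathbb Z),\ \operatorname{dist}(x,\partial Q)\big\}.$$
It vanishes on $\partial Q$, and its gradient has norm at most $|B|$. Divide $Q$ into cubes of side $q^{-2}$. Those within $1/q$ of $\partial Q$, or meeting a kink of the sawtooth, have total volume $O(1/q)$. Translation by $\xi/(2q)$ exchanges the two slopes, so each slope occupies volume $\frac12+O(1/q)$.

We can therefore select subcubes of total volume $\tau/2$ on which the gradient is $B$, and as many on which it is $-B$. Here $\tau\ge1-C/q$ can be chosen independently of $B$.

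Start with $h(x)=e_{13}x$. In the concentric cube $Q_0$ of side $aN/2$, add a rescaled copy of the field above with $B=B_1$. Continue inside the selected subcubes for $2m$ steps, following the martingale of Lemma 6. On the cubes selected at the last step, $\nabla h$ has the law of $Y_{2m}$. They fill a fraction $\tau^{2m}\ge\frac12$ of $Q_0$. Over the rest of $Q_0$, the integral of $|\nabla h|$ is at most
$$\frac Cq|Q_0|\sum_i\mathbb E\big(|Y_{i-1}|+|B_i|\big)\le C|Q_0|.$$

Finally, convolve with a nonnegative mollifier whose radius is one tenth of the side of the last cubes. This preserves the bound on $\int_\Omega|\mu|$, and it leaves $\nabla h$ unchanged on at least half of each last cube. It also gives $|\nabla h|\le Cm2^m\le\sqrt N$ and $|\nabla^2h|\le Cm2^mq^{4m}/(aN)\le1$. Since $h-e_{13}x$ has compact support, $\int\alpha=0$. ∎

Because $\int_\Omega\alpha=0$, we have $\int_\Omega|\alpha-\lambda|\ge\frac12\int_\Omega|\alpha|$ for every $\lambda$. Lemma 7 thus proves the lower bound in Theorem 3 for large $N$. For bounded $N$, the field $h(x)=e_{13}x$ suffices.

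### 3.3 Proof of Theorem 5

Take $h$ from Lemma 7, with a small absolute constant $a$ to be fixed below. The constants $c,C$ in the following estimates do not depend on $a$. Put $h_i=h(t_i)$, and let $\alpha_z,\mu_z$ be the values at the center of the cell $z$. Define
$$S=\{z:\alpha_z<0\},\qquad\mathcal A=\sum_z|\alpha_z|.$$
Since $|\nabla^2h|\le1$, these sums differ from the corresponding integrals by $O(N^3)$. For large $N$, therefore,
$$\mathcal A\ge ca^3N^3K_-(N),\qquad\sum_{z\in S}|\alpha_z|\ge\frac{\mathcal A}3,\qquad\sum_z|\mu_z|\le CN^3,\qquad|S|\le2a^3N^3.$$
Every edge with an endpoint in $z$ satisfies
$$|h_{ij}-\alpha_zt_{ij}|\le C(1+|\mu_z|).\tag{21}$$
Hence $\sum_E\eta_{ij}\le C\nu^2N^3$, and $|L(h)|\le C\nu^2\mathcal A$ for any observations.

For a bad edge with $v_{ij}$ not parallel to $t_{ij}$, let $w_{ij}$ be the unit vector along $P_{v_{ij}^\perp}t_{ij}$. Put $\Xi=\sum_{E_b}\langle w_{ij},h_{ij}\rangle$. We claim that ShapeFit fails whenever all bad edges are of this kind and
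$$|E_b|\le C\gamma a^3\nu^2N^3,\qquad\Xi\le-c\gamma\nu^2\mathcal A+C\nu^2N^3.\tag{22}$$

Indeed, (4) then gives $L(T^{(0)})>0$ and $\lambda_0:=R(T^{(0)})/L(T^{(0)})\le C\gamma a^3$. The right derivative of $(R-\lambda_0L)(T^{(0)}+\epsilon h)$ at $\epsilon=0$ equals
$$\sum_{E_g}\eta_{ij}+\Xi-\lambda_0L(h)\le\nu^2\big(CN^3-c\gamma\mathcal A+Ca^3\gamma\mathcal A\big).$$
Fix $a$ with $Ca^3\le c/2$. The derivative is then negative once $\gamma K_-(N)$ exceeds an absolute constant. So some $T$ has $L(T)>0$ and $R(T)/L(T)<\lambda_0$. After centering and scaling, it is feasible with objective below $\lambda_0$. The only feasible configuration of the correct shape has objective $\lambda_0$, which proves the claim.

It remains to verify (22). For $z\in S$, choose $\nu$ points in $z$ and $\nu$ points in $z+2e_1$, and let $G_z$ be the complete bipartite graph between them. These graphs are edge-disjoint subgraphs of $G$, with edge lengths in $[1,4]$.

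**Adversarial corruption.** In each $G_z$, corrupt a $\lfloor\gamma\nu/2\rfloor$-regular spanning subgraph, choosing $v_{ij}\perp t_{ij}$. Each vertex lies in at most two of the $G_z$, so $\deg_b\le\gamma\nu$. Here $w_{ij}=t_{ij}/|t_{ij}|$, and (22) follows from (21).

**Random corruption.** For a uniform direction, symmetry gives $\mathbb Ew_{ij}=\frac\pi4t_{ij}/|t_{ij}|$. For each eligible edge, apply (21) at an endpoint in a cell of $S$, using the cell $z$ for the edges of $G_z$. All the main terms are negative. Keeping only those from the $G_z$ gives
$$\mathbb E\,\Xi\le-c\gamma\nu^2\mathcal A+C\nu^2N^3.$$
Moreover,
$$\operatorname{Var}\Xi\le\sum_E|h_{ij}|^2\le C\nu^2N^4,\qquad\operatorname{Var}|E_b|\le\mathbb E|E_b|\le C\gamma a^3\nu^2N^3.$$
By Chebyshev's inequality, (22) holds with probability at least $1-CN^{-2}$. ∎

### 3.4 Proof of Theorem 2

On the event of Section 2.8, the dilated configuration is $(N,\nu)$-local, with $N=\lceil20/r\rceil$ and $\nu\ge\log N$. For $\gamma=C/K_-(N)$ and small $r$, we have $\gamma\le1$ and $\gamma\nu\ge2$. Both assertions now follow from Theorem 5, with $S$ scaled back to the unit cube. ∎
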